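\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bin}{\mathsf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\vare}{\varepsilon}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1.}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
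\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Pro}{Proposition.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]

\begin{document}

\begin{center}
{\bfseries\Large Optimal rates and asymptotic behavior of likelihood ratios for nonprimitive unstable INAR($p$) models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the smallest detectable departure from a nonprimitive unstable INAR($p$) model, for every order and every innovation law with finite variance, and we find the limits of the likelihood ratios. When immigration is weak, the optimal rate is faster than the classical rate $n$ and its exponent varies continuously with the parameters. For innovations of Poisson type it is attained by least squares applied to a vanishing fraction of the sample.
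\end{abstract}

\section{Introduction and main results}

Integer-valued autoregressive (INAR) processes go back to McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA}. We use the order $p$ model of Du and Li \cite{DL}, with the general counting sequences of Latour \cite{Lat}. It is called unstable if its coefficients add up to $1$. If, moreover, all lags with a positive coefficient are multiples of some $d\ge2$, then the model is nonprimitive. It splits into $d$ independent subsequences, which we call seasons, and its characteristic polynomial vanishes at all $d$-th roots of unity. Thus nonprimitivity is the form that seasonal unit roots take for counts.

Barczy, Isp\'any and Pap \cite{BIP0} studied the conditional least squares (CLS) estimator for the two nonprimitive unstable INAR(2) models. They obtained the rate $\sqrt n$ with a normal limit at $(1,0)$, and the rate $n$ with a Dickey--Fuller limit at $(0,1)$. For primitive unstable models they proved a squared Bessel approximation \cite{BIP1} and, for $p=2$, limit theorems for the CLS estimator \cite{BIP2}. Lu and Isp\'any \cite{LI} recently built a unit root test on the latter. For critical Galton--Watson processes with immigration, Lu \cite{Lu} showed that the weighted estimator of Wei and Winnicki \cite{WW} of the immigration mean converges at a polynomial rate in the strictly recurrent case, because of the returns to zero. All these results concern particular estimators. Optimal rates were found by Drost, van den Akker and Werker \cite{DAW} for the unstable INAR(1) model, where the limit experiment is Poissonian at rate $n^2$. For Gaussian autoregressions the rate at a seasonal unit root is $n$; see Chan and Wei \cite{CW} and Jansson and Nielsen \cite{JN}.

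We ask how small a departure from a nonprimitive unstable model can be detected by any method. The answer differs from both the CLS theory and the Gaussian theory. For example, let $X_k$ be conditionally Poisson with mean $\mu+\beta X_{k-1}+X_{k-2}$. The smallest $\beta$ that can be distinguished from $0$ turns out to be of order
\[
 n^{-1}\quad\text{if }\mu\ge1/2,\qquad\qquad n^{-(3/2-\mu)}\quad\text{if }0<\mu<1/2 .
\]
The reason is that for small $\mu$ one season is occasionally empty while the other has size of order $n$. A weak interaction is then observed against almost no noise.

\begin{Def}
An INAR($p$) process with zero start is given by $X_k=0$ for $k\le0$ and
\[
 X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{k,i,j}+\vare_k,\qquad k\ge1 .
\]
Here all $\xi_{k,i,j}$ and $\vare_k$ are independent and take values in $\mathbb Z_+$, the counting variables $\xi_{k,i,j}$ are distributed as $\xi_i$, and the innovations $\vare_k$ have law $g=(g_j)_{j\ge0}$.
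\end{Def}

We always assume that $g$ has mean $\mu>0$ and finite variance $\sigma_\vare^2$. Fix a \emph{base model} whose coefficients $\alpha_i:=\EE\xi_i$ add up to $1$, and put
\[
 \cA:=\{i:\alpha_i>0\},\qquad d:=\gcd\cA,\qquad q:=\frac{\max\cA}{d},\qquad \sigma^2:=\sum_i\Var\xi_i .
\]
We consider two cases.
\begin{itemize}
\item[(V)] The \emph{vertex case}: $\xi_d=1$, so that $X_k=X_{k-d}+\vare_k$, where $1\le d\le p$. Put $\cJ:=\{1,\dots,p\}\setminus\{d\}$ and $\tau:=1$.
\item[(S)] The \emph{seasonal case}: $d\ge2$, and each $\xi_i$, $i\in\cA$, has a finite third moment and takes both values $0$ and $1$ with positive probability. Put $\cJ:=\{i\le p:d\nmid i\}$ and
\[
 \kappa:=\sum_{i=1}^q i\alpha_{id},\qquad \theta:=\frac{2\kappa\mu}{\sigma^2},\qquad \tau:=\max\{1-\theta,0\}.
\]
If $\theta\le1$ we assume $g_0>0$. This is automatic for Bernoulli or Poisson counting variables, since then $\mu\le1/2$.
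\end{itemize}
With Bernoulli counting variables, every unstable model is of type (V), is of type (S), or becomes primitive when trailing zero coefficients are deleted. Both models of \cite{BIP0} are of type (V).

In the \emph{perturbed model} each lag $i\in\cJ$ receives Bernoulli or Poisson counting variables with mean $\beta_i\ge0$. In case (V) we also let $\xi_d$ be Bernoulli with mean $1-\gamma$, and in case (S) we put $\gamma:=0$. These parameters depend on $n$. We write $\gamma=\gamma_n$ and $\delta_n:=\sum_{i\in\cJ}\beta_i$. Let $P_n$ and $Q_n$ be the laws of $n$ full periods $(X_1,\dots,X_{nd})$ in the base and the perturbed model. Let $\TV_n\in[0,1]$ be their total variation distance, so that $1-\TV_n$ is the least possible sum of the two error probabilities of a test. Finally, let
\[
 K(\lambda):=\lambda^2+\sum_{j:\,g_j>0}\min\Big\{\lambda g_j,\ \lambda^2\frac{g_j^2}{g_{j+1}}\Big\},\qquad\lambda\ge0,
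\]
where the minimum is $\lambda g_j$ if $g_{j+1}=0$.

\begin{Thm}\label{T1}
Let the base model be of type {\rm(V)} or {\rm(S)}, let $\delta_n+\gamma_n\to0$, and put
\[
 \Delta_n:=n^\tau K(n\delta_n)+n^2\gamma_n .
\]
Then $\TV_n\to0$ if and only if $\Delta_n\to0$, and $\TV_n\to1$ if and only if $\Delta_n\to\infty$.
\end{Thm}

We call $g$ \emph{regular} if $I(g):=\sum_{j:g_j>0}g_j^2/g_{j+1}-1<\infty$, as for Poisson and negative binomial laws. Then $K(\lambda)\asymp\lambda^2$. We say that $g$ \emph{has a gap} if $\omega(g):=\sum_{j:g_{j+1}=0}g_j>0$, as for every bounded law. Then $K(\lambda)\asymp\lambda$ near $0$. The critical size of $\delta_n$ is therefore $1/r_n$, with $r_n$ given by the following table.
\begin{center}
\begin{tabular}{l|ccc}
 & (S), $\theta\ge1$ & (S), $\theta<1$ & (V)\\ \hline
\rule{0pt}{14pt}$g$ regular & $n$ & $n^{(3-\theta)/2}$ & $n^{3/2}$\\
$g$ has a gap & $n$ & $n^{2-\theta}$ & $n^2$
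\end{tabular}
\end{center}
For $\theta\ge1$ we have $r_n=n$ for every $g$. In the last two columns all intermediate exponents occur as well: if $g_{2j}\asymp2^{-j}$ and $g_{2j+1}\asymp2^{-aj}$ with $a>2$, then $K(\lambda)\asymp\lambda^{a/(a-1)}$ near $0$.

\begin{Rem}
For the two models of \cite{BIP0} with regular $g$, a change in the zero coefficient is visible at scale $n^{-3/2}$ and a change in the unit coefficient at scale $n^{-2}$. The CLS errors, of order $n^{-1/2}$ and $n^{-1}$, are polynomially larger. For $p=1$ the scale $n^{-2}$ is due to \cite{DAW}.\proofend
\end{Rem}

Next we describe the limits at the critical scale. In case (S) let $Y_1,\dots,Y_d$, indexed modulo $d$, solve
\[
 \kappa\,\dd Y_r=\mu\,\dd t+\sigma\sqrt{Y_r}\,\dd\cW_r,\qquad Y_r(0)=0,
\]
with independent standard Wiener processes $\cW_r$. These are multiples of squared Bessel processes of dimension $2\theta$, so they return to $0$ exactly when $\theta<1$. In that case $L_r$ denotes the local time of $Y_r$ at $0$, normalized as in Lemma \ref{Lloc}. Let $\Lambda_n$ be the density with respect to $P_n$ of the absolutely continuous part of $Q_n$. The letter $Z$ denotes a standard normal vector independent of $Y_1,\dots,Y_d$.

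\begin{Thm}\label{T2}
Let $\beta_i=h_i/r_n$ with $h\in\mathbb R_+^{\cJ}$, and in case {\rm(V)} let $\gamma_n=h_0/n^2$. In case {\rm(S)} put $H_r:=\sum_{i\in\cJ}h_iY_{r-i}$. The following limits hold under $P_n$, jointly for finitely many values of the local parameters.
\begin{itemize}
\item[\rm(i)] In case {\rm(S)} with $\theta\ge1$,
\[
 \log\Lambda_n\distr\sum_{r=1}^d\Big(\int_0^1\frac{H_r}{\sigma\sqrt{Y_r}}\,\dd\cW_r-\frac12\int_0^1\frac{H_r^2}{\sigma^2Y_r}\,\dd t\Big).
\]
\item[\rm(ii)] In case {\rm(S)} with $\theta<1$, put $\Sigma:=\big(\sum_r\int_0^1Y_{r-i}Y_{r-j}\,\dd L_r\big)_{i,j\in\cJ}$. Then
\[
 \log\Lambda_n\distr
 \begin{cases}
  \sqrt I\,h^\top\Sigma^{1/2}Z-\frac12I\,h^\top\Sigma h&\text{if $g$ is regular,}\\[1mm]
  -\Omega\sum_r\int_0^1H_r\,\dd L_r&\text{if $g$ has a gap,}
 \end{cases}
\]
where the positive finite constants $I$ and $\Omega$ are given by \eqref{IO}.
\item[\rm(iii)] In case {\rm(V)}, put $|h|:=\sum_{i\in\cJ}h_i$, $I:=I(g)\mu^2d/3$ and $\omega^-:=\sum_{j:g_{j-1}=0}g_j$, where $g_{-1}:=0$. Then
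\[
 \log\Lambda_n\distr-\frac{\mu d}{2}\,\omega^-h_0+
 \begin{cases}
  \sqrt I\,|h|Z-\frac12I|h|^2&\text{if $g$ is regular,}\\[1mm]
  -\frac{\mu d}{2}\,\omega(g)|h|&\text{if $g$ has a gap.}
 \end{cases}
\]
\end{itemize}
\end{Thm}

Thus for regular $g$ the model is locally asymptotically quadratic when $\theta\ge1$, and locally asymptotically mixed normal when $\theta<1$. In the second case the information is carried by the zeros of the limit processes.

The rates for $\theta<1$ can be attained without knowing $\theta$ or the counting laws. Call $k\le nd$ an \emph{empty time} if $X_{k-d}=X_{k-2d}=\dots=X_{k-qd}=0$, and let $\cE_n$ be the set of empty times. Its size is of order $n^{1-\theta}$. Let $(\widehat\mu_n,\widehat b_n)$ minimize the CLS criterion restricted to these times,
\[
 \sum_{k\in\cE_n}\Big(X_k-\mu'-\sum_{s=1}^{d-1}b_s'X_{k-s}\Big)^2,\qquad(\mu',b')\in\mathbb R^d .
\]
The vector $\widehat b_n$ estimates $b_n:=\big(\sum_{i\equiv s\ (\mathrm{mod}\ d)}\beta_i\big)_{s=1}^{d-1}$. Let $S_n$ be the matrix of centered sums of squares and products of the $d-1$ regressors over $\cE_n$, and let $\widehat\sigma_n^2$ be the sample variance of $(X_k)_{k\in\cE_n}$.

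\begin{Thm}\label{T3}
In case {\rm(S)} with $\theta<1$, suppose that $\delta_nn\log n\to0$. Let $\Gamma:=\sum_r\int_0^1y_ry_r^\top\,\dd L_r$, where $y_r:=(1,Y_{r-1},\dots,Y_{r-d+1})^\top$. Then $\Gamma$ is almost surely positive definite and, under $Q_n$, the estimator is unique with probability tending to $1$ and
\[
 \begin{bmatrix}n^{(1-\theta)/2}(\widehat\mu_n-\mu)\\ n^{(3-\theta)/2}(\widehat b_n-b_n)\end{bmatrix}\distr\sigma_\vare\Gamma^{-1/2}Z,
 \qquad
 \frac{(\widehat b_n-b_n)^\top S_n(\widehat b_n-b_n)}{\widehat\sigma_n^2}\distr\chi^2_{d-1}.
\]
If moreover $g_j>0=g_{j+1}$, then the event that $X_k=j+1$ for some $k\in\cE_n$ has $P_n$-probability $0$, and its $Q_n$-probability tends to $1$ whenever $n^{2-\theta}\delta_n\to\infty$.
\end{Thm}

\begin{Rem}
The usual Wald test of $b_n=0$ in the restricted regression needs only $d$ and $q$. It has $\chi^2$ critical values, and in the range of Theorem \ref{T3} its power tends to $1$ when $n^{(3-\theta)/2}\delta_n\to\infty$. For regular $g$ no test has a better rate, by Theorem \ref{T1}. We do not claim that its constant is optimal.

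If only $\delta_n=O(1/n)$, then Theorem \ref{T3} applies to the first $\lfloor n/\log^2n\rfloor$ periods and gives an estimator of $b_n$ with error $\oP(1/n)$. So the local parameter $nb_n$ is consistently estimable, unlike the local-to-unity parameters of a Gaussian autoregression.\proofend
\end{Rem}

\begin{Rem}
The fast rates for $\theta<1$ are not caused by the perturbed coefficients adding up to more than $1$. Let the counting variables be Bernoulli or Poisson and $n\delta_n\to0$. Multiply each $\alpha_i$ by $1-\delta_n$, so that the perturbed model is again unstable. The Kullback--Leibler divergence between the two versions of $Q_n$ is at most $C\delta_n^2\sum_{k\le nd}\EE X_k=O(n^2\delta_n^2)\to0$; see the first step of the proof of Theorem \ref{T3} for the bound on $\EE X_k$. Hence our conclusions hold for both versions.\proofend
\end{Rem}

Section \ref{S2} reduces the problem to sums of one-step Hellinger distances, and Section \ref{S3} treats case (V). Section \ref{S4} studies how often a season is small. Sections \ref{S5} and \ref{S6} treat case (S) with $\theta<1$ and $\theta\ge1$, respectively.

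\section{Likelihood ratios}\label{S2}

Probabilities refer to the base model unless stated otherwise, and $c,C$ denote positive constants. Let $\cF_k:=\sigma(X_1,\dots,X_k)$ and $X^*:=\max_{k\le nd}X_k$. Then $X^*=\OP(n)$, by the law of large numbers in case (V) and by \eqref{FCLT} below in case (S). From the definition of $K$,
\begin{equation}\label{K}
 \lambda^2\le K(\lambda)\le\lambda+\lambda^2,\qquad (a\wedge a^2)K(\lambda)\le K(a\lambda)\le(a\vee a^2)K(\lambda),\quad a\ge0 .
\end{equation}

For finite measures on $\mathbb Z$ put $D(F,G):=\sum_y(\sqrt{F(y)}-\sqrt{G(y)})^2$ and $(TF)(y):=F(y-1)$. The function $\sqrt D$ is a metric, and $D$ lies between $\frac12\sum(F-G)^2/(F+G)$ and $\sum(F-G)^2/(F+G)\le\|F-G\|_1$. We often use the inequality
\begin{equation}\label{sub}
 \Big(\sqrt{\textstyle\sum_iF_i(y)}-\sqrt{\textstyle\sum_iG_i(y)}\Big)^2\le\sum_i\big(\sqrt{F_i(y)}-\sqrt{G_i(y)}\big)^2 .
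\end{equation}
It shows that $D$ is subadditive and does not increase under convolution with a probability law.

Let $F_k$ and $G_k$ be the conditional laws of $X_k$ given $\cF_{k-1}$ in the base and the perturbed model. Put $\ell_k:=G_k(X_k)/F_k(X_k)$ and $D_k:=D(F_k,G_k)$. For a predictable set $\cE\subset\{1,\dots,nd\}$ let $\Lambda(\cE):=\prod_{k\in\cE}\ell_k$ and $V(\cE):=\sum_{k\in\cE}D_k$. For the full set these are $\Lambda_n$ and $V_n$, and $\TV_n=\EE(1-\Lambda_n)^+$. The next lemma is a simple form of the Hellinger process criteria in \cite[Chapter V]{JS}.

\begin{Lem}\label{Lhel}
{\rm(i)} If $V_n\stoch\infty$, then $\TV_n\to1$. If $\TV_n\to0$, then $V_n\stoch0$.

{\rm(ii)} For each $\eta>0$ there is an $a>0$ such that $\PP(V(\cE)>a)\le a$ implies $\PP(|\log\Lambda(\cE)|>\eta)\le\eta$.

{\rm(iii)} If $V_n=\OP(1)$ and $\max_k\ell_k^{-1}=\OP(1)$, then $\limsup\TV_n<1$.
\end{Lem}

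\pf{} For $w_k:=\sqrt{\ell_k}-1$ we have $\EE(w_k\,|\,\cF_{k-1})=-D_k/2$ and $\EE(w_k^2\,|\,\cF_{k-1})\le D_k$. The first relation gives $\EE(\sqrt{\Lambda_n}\,e^{V_n/2})\le1$, and (i) follows. By Lenglart's inequality, $\sum_\cE w_k$ and $\sum_\cE w_k^2$ are small, or bounded, in probability whenever $V(\cE)$ is. Since $|\log(1+w)-w|\le Cw^2$ for $w$ bounded away from $-1$, we obtain (ii) and (iii).\proofend

The law $G_k$ arises from $F_k$ by adding an independent variable $B_k$ and, in case (V), subtracting an independent binomial variable $B_k'$. Their means are
\[
 \lambda_k:=\sum_{i\in\cJ}\beta_iX_{k-i}\le\delta_nX^*,\qquad \lambda_k':=\gamma_nX_{k-d}.
\]

\begin{Pro}\label{Pred}
Theorem \ref{T1} follows if, for some sequence $t_n\to\infty$,
\begin{equation}\label{UL}
 V_n=\OP(\Delta_n)\qquad\text{and}\qquad\min\{\Delta_n,\Delta_n^2,t_n\}=\OP(V_n).
\end{equation}
\end{Pro}

\pf{} Three of the four implications are given by Lemma \ref{Lhel}(i) and (ii). For the fourth, let $\Delta_n$ be bounded along a subsequence. Then so is $n(\delta_n+\gamma_n)$. The ratio $\ell_k$ is at least the conditional probability that $B_k=B_k'=0$, which for large $n$ is at least $\exp(-2(\delta_n+\gamma_n)X^*)$. So Lemma \ref{Lhel}(iii) applies along the subsequence.\proofend

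From now on $B$ denotes a finite sum of independent Bernoulli or Poisson variables with $\EE B=\lambda$, and $F*B$ is the convolution of $F$ with its law. The $j$-th factorial moment of $B$ is at most $\lambda^j$. Also $\Var B\le\lambda$ and
\begin{equation}\label{B}
 1-\lambda\le\PP(B=0)\le e^{-\lambda},\qquad \PP(B=1)\ge\lambda-\lambda^2,\qquad\EE(B^2;B\ge2)\le2\lambda^2 .
\end{equation}
Consequently
\begin{equation}\label{nu}
 F*B=F+\lambda(TF-F)+\sum_{j\ge0}\nu_jT^jF,\qquad\sum_j\nu_j=0,\qquad|\nu_j|\le\frac{C\lambda^2}{1+j^2}.
\end{equation}
In case (S) the law $F_k$ depends only on $x_k:=(X_{k-i})_{i\in\cA}$, and we write $F^x$ for its value when $x_k=x$. We denote by $|x|$ the sum of the coordinates of $x$ and put $N_k:=|x_k|$.

\begin{Lem}\label{Lone}
{\rm(i)} $cK(\lambda\wedge1)\le D(g,g*B)\le CK(\lambda)$.

{\rm(ii)} In case {\rm(S)}, $D(F^x,F^x*B)\le CK(\lambda)/(1+|x|)$.

{\rm(iii)} If a law $F$ has variance $v$, then $D(F,F*B)\ge\lambda^2/(4v+2\lambda+2\lambda^2)$.
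\end{Lem}

\pf{} (i) Let $j_0$ be the least point of the support of $g$. Looking at $j_0$ alone gives $D(g,g*B)\ge g_{j_0}(1-e^{-\lambda/2})^2\ge c(\lambda\wedge1)^2$. Together with $D\le2$, this settles $\lambda\ge1$. Next,
\begin{equation}\label{gT}
 D(g,g+\lambda Tg)\asymp\sum_{j:g_j>0}\frac{\lambda^2g_j^2}{2g_{j+1}+\lambda g_j}\asymp K(\lambda)-\lambda^2 .
\end{equation}
For $\lambda\le1$, \eqref{nu} and $D(g,(1-\lambda)g)\le\lambda^2$ give $D(g+\lambda Tg,g*B)\le C\lambda^2$. The triangle inequality and the lower bound $c\lambda^2$ now give both assertions.

(ii) We extract a Bernoulli part, as is customary in local limit theory. Let $\bin_t$ be the binomial law with parameters $t$ and $1/2$. Each $\xi_i$, $i\in\cA$, has law at least $c\,\bin_1$. Hence $F^x$ is a mixture of translates of the laws $\bin_t*g$, where $t$ is binomial with parameters $|x|$ and $c$. For this $t$ we have $\EE(1+t)^{-j}\le C_j(1+|x|)^{-j}$. So it suffices to prove the bound $CK(\lambda)/(1+t)$ for $F=\bin_t*g$. We have
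\begin{equation}\label{bin}
 \big(\sqrt{\bin_t(j-1)}-\sqrt{\bin_t(j)}\big)^2\le\frac{(\bin_t(j-1)-\bin_t(j))^2}{\bin_t(j-1)+\bin_t(j)}=2\bin_{t+1}(j)\frac{(2j-t-1)^2}{(t+1)^2}.
\end{equation}
Summing over $j$ gives $D(F,TF)\le2/(t+1)$, and thus $D(F,T^jF)\le2j^2/(t+1)$. By \eqref{sub} and \eqref{B}, this settles the case $\lambda\ge1/4$, and for every $\lambda$ it bounds the contribution of $\{B\ge2\}$. Given $B\le1$, the variable $B$ is Bernoulli with mean at most $\lambda$.

It remains to treat a Bernoulli $B$ with $\lambda\le1/4$. Let $\mathsf e_j$ be the unit mass at $j$. Split off the part $2^{-t-1}\mathsf e_t$ from $\bin_t$ and the part $2^{-t-1}(\mathsf e_t+2\lambda\mathsf e_{t+1})$ from $\bin_t*B$. After convolution with $g$, these parts contribute at most $C2^{-t}K(\lambda)$, by \eqref{gT}. The remaining parts are nonnegative measures on $\{0,\dots,t\}$. The first is at least $\bin_t/2$, and they differ by $\lambda(T\bin_t-\bin_t)$ on this set. So they contribute at most
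\[
 2\lambda^2\sum_{j=0}^t\bin_t(j)\frac{(2j-t-1)^2}{(t+1-j)^2}\le\frac{C\lambda^2}{t+1},
\]
by the Cauchy--Schwarz inequality.

(iii) With $G:=F*B$ and $m$ the mean of $F$,
\[
 \lambda^2=\Big(\sum_y(y-m)(G-F)(y)\Big)^2\le2D(F,G)\sum_y(y-m)^2(F+G)(y),
\]
and the last sum is at most $2v+\lambda+\lambda^2$.\proofend

For a law $F$, define $\psi_F:=TF/F-1$ on its support and $I(F):=\sum F\psi_F^2$. Let $\omega(F)$ be the mass of $TF$ outside the support of $F$. Then $\psi_F$ is $F$-integrable with mean $-\omega(F)$. This notation agrees with the earlier $\omega(g)$ and, for regular $g$, with $I(g)$.

\begin{Lem}\label{Lexp}
Let $F$ be a fixed law, let $m_n\to\infty$, and let $\cE$ be predictable sets of size $\OP(m_n)$. Suppose that for $k\in\cE$ the adapted variable $o_k$ has conditional law $F$ and $\ell_k=(F*B_k)(o_k)/F(o_k)$.

{\rm(i)} If $\omega(F)=0$, $I(F)<\infty$ and $\max\lambda_k=\OP(m_n^{-1/2})$, then
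\[
 \log\Lambda(\cE)=\sum_\cE\lambda_k\psi_F(o_k)-\frac{I(F)}2\sum_\cE\lambda_k^2+\oP(1).
\]

{\rm(ii)} If $\max\lambda_k=\OP(m_n^{-1})$, then $\log\Lambda(\cE)=-\omega(F)\sum_\cE\lambda_k+\oP(1)$.
\end{Lem}

\pf{} By stopping, we may assume that the $\OP$ bounds hold surely with fixed constants. If $f_k$ are predictable functions with $|f_k|\le\Psi\in L^1(F)$, then truncating $\Psi$ and using Chebyshev's inequality gives
\begin{equation}\label{lln}
 \sum_\cE\Big(f_k(o_k)-\sum Ff_k\Big)=\oP(m_n),\quad\max_\cE\Psi(o_k)=\oP(m_n),\quad\sum_\cE\Psi(o_k)=\OP(m_n).
\end{equation}
By \eqref{nu}, $\ell_k-1=\lambda_k\psi_F(o_k)+e_k$ with $|e_k|\le\lambda_k^2\Psi(o_k)$, where $\Psi:=C\sum_j(1+j^2)^{-1}T^jF/F$ is $F$-integrable.

In (i) the support of $F$ is a half-line, so $e_k$ is conditionally centered. Apply \eqref{lln} to $e_k$ and to $\lambda_k^2\psi_F^2$. We get $\sum e_k\stoch0$, $\max|\ell_k-1|\stoch0$ and $\sum(\ell_k-1)^2=I(F)\sum\lambda_k^2+\oP(1)$. In (ii) we have $\sum|e_k|\stoch0$, and \eqref{lln} applied to $\lambda_k\psi_F$ gives $\sum(\ell_k-1)=-\omega(F)\sum\lambda_k+\oP(1)$ and $\sum(\ell_k-1)^2\stoch0$. In both cases it remains to expand the logarithm.\proofend

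\section{Proofs for the nonprimitive unstable case (V)}\label{S3}

Here $X_k/k\to\mu/d$ almost surely. The increment $X_k-X_{k-d}$ has conditional law $g$ in the base model and $\widetilde G_k:=g*B_k*(-B_k')$ in the perturbed one.

\pf{ of Theorem \ref{T1} in case (V)} We have $D(g*B_k,\widetilde G_k)\le2\lambda_k'$. So Lemma \ref{Lone}(i) gives $D_k\le C(K(\lambda_k)+\lambda_k')$, and $V_n=\OP(\Delta_n)$ by \eqref{K}.

Suppose that $\lambda_k,\lambda_k'\le1/2$. By \eqref{B}, $\widetilde G_k(j_0-1)\ge g_{j_0}\lambda_k'/4$, while $g_{j_0-1}=0$. Thus $D_k\ge c\lambda_k'$. Also $cK(\lambda_k)\le D(g,g*B_k)\le2D_k+4\lambda_k'$. Hence $D_k\ge c(K(\lambda_k)+\lambda_k')$.

Let $m:=n\wedge\lfloor(4\mu(\delta_n+\gamma_n))^{-1}\rfloor$, so that $m\to\infty$. With probability tending to $1$, $\mu m/3\le X_{k-i}\le2\mu m$ for all $k\in[md/2,md]$ and $i\le p$. On this event $V_n\ge c(mK(m\delta_n)+m^2\gamma_n)$. The right side equals $c\Delta_n$ if $m=n$. Otherwise $m(\delta_n+\gamma_n)$ is bounded below, and it is at least $c'm$. This proves \eqref{UL} with $t_n=m$.\proofend

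\pf{ of Theorem \ref{T2}(iii)} By \eqref{nu} applied to $B_k'$,
\[
 \big\|\widetilde G_k-g*B_k-\lambda_k'(T^{-1}g-g)\big\|_1\le C\lambda_k'(\lambda_k+\lambda_k').
\]
The sum over $k$ of the right side tends to $0$. So, up to errors whose absolute sum is $\oP(1)$, the variable $B_k'$ adds the term $\lambda_k'\psi^-(\vare_k)$ to $\ell_k$. Here $\psi^-:=T^{-1}g/g-1$ is integrable with mean $-\omega^-$. By \eqref{lln}, these terms have sum $-\omega^-\sum\lambda_k'+\oP(1)$, and the sum of their squares is $\oP(1)$. Therefore the expansions of Lemma \ref{Lexp} hold with $F=g$, $m_n=n$ and the additional summand $-\omega^-\sum\lambda_k'$.

Almost surely $\sum\lambda_k'\to h_0\mu d/2$. If $g$ has a gap, then $\sum\lambda_k\to|h|\mu d/2$. If $g$ is regular, then $\sum\lambda_k^2\to|h|^2\mu^2d/3$ and $\max\lambda_k\to0$, so the martingale central limit theorem applies to $\sum\lambda_k\psi_g(\vare_k)$. Up to $\oP(1)$, this sum depends on $h$ only through the factor $|h|$, which gives the joint convergence.\proofend

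\section{Small values of a season}\label{S4}

From now on the base model is of type (S). The seasons $U_m^{(r)}:=X_{(m-1)d+r}$, $r=1,\dots,d$, are independent copies of a primitive INAR($q$) process $(U_m)$ with coefficients $a_i:=\alpha_{id}$. Put $\bar a_j:=\sum_{i>j}a_i$, so that $\bar a_0=1$ and $\sum_{j<q}\bar a_j=\kappa$.

The vector $\bU_m:=(U_m,\dots,U_{m-q+1})$ is a critical primitive $q$-type branching process with immigration and finite second moments. The diffusion approximation of Isp\'any and Pap \cite[Theorem 3.1]{IP}, or \cite[Theorem 3.1]{BIP1} for Bernoulli counting variables, states here that
\begin{equation}\label{FCLT}
 \big(n^{-1}U^{(r)}_{\lfloor nt\rfloor}\big)_{t\ge0}\distr Y_r
\end{equation}
in the Skorokhod space. The convergence is joint in $r$ by independence.

Let $M_k:=X_k-\EE(X_k\,|\,\cF_{k-1})$. The sum of $M_k$ over the first $m$ steps of a season is $\sum_j\bar a_jU_{m-j}-\mu m$. Hence $\EE U_m\le\mu m$, and the martingales
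\begin{equation}\label{M}
 M_r^n(t):=\frac1n\sum_{k\le ndt,\ k\equiv r}M_k
\end{equation}
are bounded in $L^2$ on $[0,1]$. They converge, jointly with \eqref{FCLT}, to $\sigma\int_0^t\sqrt{Y_r}\,\dd\cW_r$. Congruences are always modulo $d$.

Let $\widetilde N_m\ge U_{m-q}$ be the value of $N_k$ at the $m$-th step of the season. Let $p_m(z):=\PP(\bU_m=0\,|\,\bU_0=z)$ and $u_m:=p_m(0)$. For $q=1$ the next estimates are classical.

\begin{Lem}\label{Lsmall}
Suppose that $g_0>0$. Then $u_m\sim c_*m^{-\theta}$ for some $c_*>0$, and for $m\ge q$
\begin{equation}\label{pm}
 p_m(z)=u_m\exp\Big(-\sum_{j=0}^{q-1}e_{m,j}z_j\Big),\qquad\text{where}\quad me_{m,j}\to\frac{2\kappa\bar a_j}{\sigma^2}.
\end{equation}
There is an $m_0$ such that, for $m\ge m_0$ and all $l\ge1$,
\begin{gather}
 \EE\big((1+\widetilde N_m)^{-1}\,\big|\,\bU_0,\dots,\bU_{m-m_0}\big)\le C(1+|\bU_{m-m_0}|)^{-1},\label{dom}\\
 \PP(|\bU_m|\le l)+\PP(\widetilde N_m\le l)\le C(l/m)^\theta .\label{ball}
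\end{gather}
\end{Lem}

\pf{} We view $U_m$ as the number of individuals born at time $m$. Let $s_m$ be the probability that the family of an individual born at time $0$ has a member born at a time $\ge m$. Let $f_i$ be the generating function of $\xi_{id}$. Then $s_m=1$ for $m\le0$, and $1-s_m=\prod_if_i(1-s_{m-i})$ for $m\ge1$.

The total number of children of an individual has mean $1$ and second factorial moment $\sigma^2>0$, so $s_m\downarrow0$. Also $s_m\ge\PP(\xi_{qd}\ge1)s_{m-q}$, so $s_m,\dots,s_{m-q}$ are comparable. Put $\bar s_m:=\sum_{j<q}\bar a_js_{m-j}$. Taylor's formula gives
\[
 0\le s_{m-1}-s_m\le\bar s_{m-1}-\bar s_m=\sum_ia_is_{m-i}-s_m=\frac12\sum_{i,j}c_{ij}s_{m-i}s_{m-j}+O(s_m^3),
\]
where $c_{ii}=f_i''(1)$ and $c_{ij}=a_ia_j$ for $i\ne j$. Note that $\sum c_{ij}=\sigma^2$. It follows that $s_{m-i}=s_m+O(s_m^2)$ for $i\le q$, and then
\[
 \bar s_m=\kappa s_m+O(s_m^2),\qquad \frac1{\bar s_m}-\frac1{\bar s_{m-1}}=\frac{\sigma^2}{2\kappa^2}+O(s_m).
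\]
Summation gives first $s_m=O(1/m)$ and then $s_m=2\kappa/(\sigma^2m)+O(m^{-2}\log m)$.

Since all lags are at most $q$, we have $\bU_m=0$ exactly when no family founded by time $m$ has a member born at a time $\ge m-q+1$. With $\widehat g$ the generating function of $g$, this gives $u_m=\prod_{l=1-q}^{m-q}\widehat g(1-s_l)$. It also gives the formula in \eqref{pm} with $e_{m,j}=-\sum_{i>j}\log f_i(1-s_{m-q+1+j-i})$. Since $\log\widehat g(1-s)=-\mu s+O(s^2)$, both asymptotic statements follow.

For integers $l\ge q$, the identity $u_{m+l}=\EE p_l(\bU_m)$ yields $\EE e^{-C|\bU_m|/l}\le u_{m+l}/u_l\le C(l/m)^\theta$. Rescaling $l$, we obtain for each fixed $a>0$
\begin{equation}\label{lap}
 \EE e^{-a|\bU_m|/l}\le C_a(l/m)^\theta,\qquad l\ge1 .
\end{equation}
By primitivity there are $m_0$ and $c$ such that each individual counted in $\bU_{m-m_0}$ has a descendant born at time $m-q$ with probability at least $c$, independently of the others. So $\widetilde N_m$ conditionally dominates a binomial variable with parameters $|\bU_{m-m_0}|$ and $c$. This proves \eqref{dom} and $\EE e^{-\widetilde N_m/l}\le\EE e^{-c'|\bU_{m-m_0}|/l}$. Now \eqref{lap} and Markov's inequality give \eqref{ball}.\proofend

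Summation by parts in \eqref{ball} gives
\begin{align}
 \EE(1+\widetilde N_m)^{-1}&\le Cm^{-(\theta\wedge1)}&&\text{if }\theta\ne1,\label{harm}\\
 \EE\big((1+\widetilde N_m)^{-1};\widetilde N_m>l\big)&\le Cl^{\theta-1}m^{-\theta}&&\text{if }\theta<1.\label{tail}
\end{align}
For $\theta>1$, \eqref{harm} also holds when $g_0=0$. Indeed, replacing each innovation by $0$ with a small probability decreases the process and keeps $\theta>1$.

In the rest of this section $\theta<1$, so $\tau=1-\theta$. Put $\iota_m:=\one\{\bU_m=0\}$ and $L^n(t):=n^{-\tau}\sum_{0\le m<nt}\iota_m$. For single-type processes, joint convergence with the local time was proved by Mijatovi\'c, Povar and Uribe Bravo \cite{MPU}. We give a direct proof for our multi-type chain. It smooths by conditional expectations, as Jeganathan \cite{Jeg} did for linear processes.

\begin{Lem}\label{Lloc}
For $t\le1$ the limit
\[
 L_r(t):=\lim_{\eta\downarrow0}c_*\eta^{-\theta}\int_0^t\exp\Big(-\frac{2\kappa^2Y_r(s)}{\sigma^2\eta}\Big)\dd s
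\]
exists in $L^2$ and has a continuous nondecreasing version. Almost surely $L_r(t)>0$ for all $t>0$. The processes $L^n_r$ of the $d$ seasons converge to $L_r$ on $[0,1]$, jointly with \eqref{FCLT}.
\end{Lem}

\pf{} We drop the index $r$. By the Markov property, the number of zeros of $\bU$ in any $l$ consecutive steps has $j$-th moment at most
\begin{equation}\label{kac}
 j!\,(u_0+\dots+u_l)^j\le C_jl^{j\tau}.
\end{equation}
Let $\eta\le1$, $l:=\lfloor\eta n\rfloor$ and $\zeta_m:=\iota_{m+l}-p_l(\bU_m)$. If $m'\ge m+l$, then $\EE\zeta_m\zeta_{m'}=0$. If $m\le m'<m+l$, then $\EE\zeta_m\zeta_{m'}=\EE\iota_{m+l}\zeta_{m'}\le u_{m+l}u_{m'-m}$. Thus $\EE(\sum_{m<nt}\zeta_m)^2\le Cn^\tau l^\tau$. Put $L^{n,\eta}(t):=n^{-\tau}\sum_{m<nt}p_l(\bU_m)$. Using \eqref{kac} for the two ends of the sum, we get
\[
 \limsup_{n\to\infty}\EE\big(L^n(t)-L^{n,\eta}(t)\big)^2\le C\eta^\tau .
\]
By \eqref{FCLT} and \eqref{pm}, $L^{n,\eta}(t)$ converges in law to the expression $L^{\eta}(t)$ under the limit sign in the lemma. This holds jointly with \eqref{FCLT} for finitely many $\eta$ and $t$. By Fatou's lemma $L^\eta(t)$ is Cauchy in $L^2$ as $\eta\downarrow0$. So $L(t)$ exists, and the finite dimensional distributions of $L^n$ converge jointly with \eqref{FCLT}.

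By \eqref{kac}, $\EE|L(t)-L(s)|^j\le C_j|t-s|^{j\tau}$ for all $j$, so $L$ has a continuous version. Monotonicity then gives functional convergence. Moreover $\EE L(t)=c_*t^\tau/\tau$ and $\EE L(t)^2\le Ct^{2\tau}$, so $\PP(L(t)>0)\ge c$ for all $t>0$. Since $Y$ is a strong solution, Blumenthal's zero-one law for $\cW$ completes the proof.\proofend

Let $R_k:=(1,X_{k-1}/n,\dots,X_{k-p}/n)^\top$ and $\cR_r:=(1,Y_{r-1},\dots,Y_{r-p})^\top$. The next lemma follows the usual pattern for null recurrent processes; see H\"opfner and L\"ocherbach \cite{HL}. We need it with weights taken from the other seasons.

\begin{Lem}\label{Lclt}
There are numbers $\pi(x)\ge0$ with $\pi(0)\ge1$ and $\sum_x\pi(x)/(1+|x|)<\infty$ such that the following limits hold jointly. For every $x$ and every continuous function $f$,
\begin{equation}\label{occ}
 n^{-\tau}\sum_{k\le nd:\ x_k=x}f(R_k)\distr\pi(x)\sum_r\int_0^1f(\cR_r)\,\dd L_r .
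\end{equation}
If $\phi_x\in L^2(F^x)$ are centered and vanish for all but finitely many $x$, then
\begin{equation}\label{clt}
 n^{-\tau/2}\sum_{k\le nd}R_k\phi_{x_k}(X_k)\distr\Big(c_\phi\sum_r\int_0^1\cR_r\cR_r^\top\,\dd L_r\Big)^{1/2}Z,
\end{equation}
where $c_\phi:=\sum_x\pi(x)\sum F^x\phi_x^2$. Both statements also hold for sums over $k\in\cE_n$, with $x=0$ and with $\pi(0)$ replaced by $1$.
\end{Lem}

\pf{} Since $\sum u_m=\infty$, the chain $\bU$ splits into i.i.d.\ cycles between visits to $0$. Let $\pi(x)$ be the expected number of steps with $x_k=x$ in one cycle. By the strong law of large numbers, the sum of $(1+\widetilde N_m)^{-1}$ over $m\le n$, divided by $n^\tau L^n(1)$, tends to $\sum_x\pi(x)/(1+|x|)$. This limit is finite by \eqref{harm} and Lemma \ref{Lloc}. Likewise, the number of steps with $x_k=x$ among the first $nt$ steps of a season is $n^\tau(\pi(x)L^n(t)+\oP(1))$, uniformly in $t\le1$. Now \eqref{occ} follows from Lemma \ref{Lloc} and the continuity of the $Y_r$.

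The martingales $\zeta_r^n(t):=n^{-\tau/2}\sum_{k\le ndt,\,k\equiv r}\phi_{x_k}(X_k)$ are bounded in $L^2$ by \eqref{harm}. Their largest jumps tend to $0$ by \eqref{lln}. Their predictable and optional quadratic variations are $c_\phi L_r^n+\oP(1)$. So they are tight \cite[Theorem VI.4.13]{JS}. In any joint subsequential limit with \eqref{FCLT} and \eqref{M}, they become continuous martingales $\zeta_r$ in the joint filtration, and the quadratic covariations converge too \cite[Section VI.6]{JS}.

Martingales belonging to different seasons have no common jumps. The covariation $[\zeta_r^n,M_r^n]$ has expected total variation $O(n^\tau n^{-\tau/2}n^{-1})\to0$, because only finitely many values of $x_k$ contribute. Since $Y_r(t)>0$ for almost all $t$, the process $\cW_r$ is a stochastic integral with respect to the limit of $M_r^n$. Hence $\zeta_1,\dots,\zeta_d,\cW_1,\dots,\cW_d$ are orthogonal, and $\langle\zeta_r\rangle=c_\phi L_r$.

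Knight's theorem \cite[Section V.1]{RY} says that orthogonal continuous martingales are time changes of independent Wiener processes. Thus $\zeta_r=\cW_r'(c_\phi L_r)$, where the $\cW_r'$ are independent of each other and of $(\cW_r)_r$, hence also of $(Y_r,L_r)_r$. Stochastic integrals of jointly converging adapted integrands against $L^2$-bounded martingales converge \cite[Theorem 2.2]{KP}. So the left side of \eqref{clt} tends to $\sum_r\int_0^1\cR_r\,\dd\zeta_r$. Given $Y_1,\dots,Y_d$, this is centered normal with the stated covariance.

Each cycle contains exactly one empty time, so the same proof gives the last assertion.\proofend

\section{Proofs for the nonprimitive unstable case (S) with $\theta<1$}\label{S5}

Given $Y_r$, the nonzero measure $\dd L_r$ has no atoms, so its support contains $d$ distinct positive points. The other processes are independent of $Y_r$, and their values at these points have a joint density. So the vectors $y_r$ at these points are almost surely linearly independent. By continuity, $\Gamma$ is almost surely positive definite. In particular, for $i\in\cJ$ the process $Y_{r-i}$ is positive on a set of positive $\dd L_r$-measure.

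\pf{ of Theorem \ref{T1} for $\theta<1$} By Lemma \ref{Lone}(ii), \eqref{K} and \eqref{harm},
\[
 V_n\le CK(\delta_nX^*)\sum_{k\le nd}(1+N_k)^{-1}=\OP(\Delta_n).
\]
For some $i\in\cJ$ we have $\beta_i\ge\delta_n/p$. At empty times $F_k=g$, so Lemma \ref{Lone}(i) and \eqref{K} give
\[
 V_n\ge cK(1\wedge n\delta_n)\min_{i\in\cJ}\sum_{k\in\cE_n}\Big(1\wedge\frac{X_{k-i}}{pn}\Big)^2 .
\]
By Lemma \ref{Lclt}, the minimum divided by $n^\tau$ has an almost surely positive limit in law. This proves \eqref{UL} with $t_n=n^\tau$.\proofend

\pf{ of Theorem \ref{T2}(ii)} For regular $g$ and for $g$ with a gap, respectively, define
\begin{equation}\label{IO}
 I:=\sum_x\pi(x)I(F^x),\qquad\Omega:=\sum_x\pi(x)\omega(F^x).
\end{equation}
Both are positive, since $F^0=g$. To see that they are finite, take $B$ Bernoulli in Lemma \ref{Lone}(ii). Since $D(F^x,F^x*B)\ge\lambda\omega(F^x)$, we get $\omega(F^x)\le C/(1+|x|)$. If $g$ is regular, then $\omega(F^x)=0$, and Fatou's lemma as $\lambda\downarrow0$ gives $I(F^x)\le C/(1+|x|)$.

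We have $\max\lambda_k=\OP(n^{-\tau/2})$ in the regular case and $\max\lambda_k=\OP(n^{-\tau})$ in the gap case. Fix $l$ and apply Lemma \ref{Lexp} with $m_n=n^\tau$ to each set $\{k:x_k=x\}$, $|x|\le l$. Then apply Lemma \ref{Lclt}, in the regular case with $\phi_x=\psi_{F^x}$. This shows that $\log\Lambda(\{k:N_k\le l\})$ has the asserted limit, with the sums in \eqref{IO} restricted to $|x|\le l$.

Since $\Delta_n$ is bounded, Lemma \ref{Lone}(ii) and \eqref{tail} give $V(\{k:N_k>l\})=\OP(l^{\theta-1})$, uniformly in $n$ and $l$. By Lemma \ref{Lhel}(ii) we may let $l\to\infty$.\proofend

\pf{ of Theorem \ref{T3}} The laws $Q_n$ need not be contiguous to $P_n$, so we use a coupling. Realize the perturbed process $X^\beta$ as a population in which each individual has \emph{old} children at the lags in $\cA$ and \emph{new} children at the lags in $\cJ$. Let $X$ count the immigrants and their descendants through old births only. Then $X$ follows the base model, and $X':=X^\beta-X\ge0$. Let $B_k$ be the number of new children born at time $k$. Its conditional mean is now $\lambda_k=\sum_i\beta_iX^\beta_{k-i}$. A superscript $\beta$ marks quantities computed from $X^\beta$, so that $\cE_n^\beta\subset\cE_n$. In this proof $R_k$ is cut to its first $d$ coordinates.

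\emph{Step 1: the two paths are close.} The process $\sum_{j<p}(\sum_{i>j}\alpha_i)X^\beta_{k-j}$ dominates $X_k^\beta$, and its increments have conditional mean $\mu+\lambda_k$. For the same expression formed from $X'$, the increments have conditional mean $\lambda_k$. By Gronwall's lemma, the expectations of these two submartingales at time $nd$ are $O(n)$ and $O(\delta_nn^2)$. Doob's inequality gives
\[
 \max_kX_k^\beta=\OP(n),\qquad\max_kX_k'=\oP(n),\qquad\max_k\lambda_k=\oP(1).
\]
Fix a large $a$ and put $\chi_j:=\one\{\max_{k<j}X_k^\beta\le an\}$. With probability at least $1-C/a$, all $\chi_j$ with $j\le nd$ equal $1$. It suffices to argue on this event.

\emph{Step 2: few empty times are lost.} Let $k\in\cE_n\setminus\cE_n^\beta$. Then some new child was born at a time $j<k$, $j\equiv k$, and its family through old births has a member born at a time $\ge k-qd$. The counting variables producing such children, and their families, are independent of $X$. So, given $X$, the expected number of such children with $\chi_j=1$ is at most
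\[
 an\delta_n\sum_{l=1-q}^ns_l\le Can\delta_n\log n\to0 .
\]
As $\EE|\cE_n|\le Cn^\tau$, we conclude that $|\cE_n\setminus\cE_n^\beta|=\oP(n^\tau)$. With Step 1 this gives
\begin{equation}\label{close}
 \sum_{k\in\cE_n}\big\|R_k^\beta\one\{k\in\cE_n^\beta\}-R_k\big\|^2=\oP(n^\tau).
\end{equation}

\emph{Step 3: lags in one residue class may be merged.} For $k\in\cE_n^\beta$,
\[
 X_k^\beta=\mu+\sum_{s=1}^{d-1}b_{n,s}X^\beta_{k-s}+(\vare_k-\mu)+(B_k-\lambda_k)+\rho_k,\qquad
 |\rho_k|\le\delta_n\sum_{i\in\cJ}|X^\beta_{k-i}-X^\beta_{k-i-d}|.
\]
Put $\eta_j:=X_j^\beta-\sum_{i\in\cA}\alpha_iX^\beta_{j-i}$. Then $X_j^\beta-X_{j-d}^\beta=\sum_{l\ge0}c_l\eta_{j-ld}$, where $\sum_lc_lw^l=(1-w)/(1-\sum_ia_iw^i)$. By primitivity this rational function has no pole in the closed unit disc, so $\sum|c_l|<\infty$.

For $j\not\equiv r$, the counting variables and the innovation used at time $j$ are independent of the past and of the whole base season $U^{(r)}$. Therefore $\EE(\eta_j^2\chi_j\,|\,U^{(r)})\le Can$. The times $k\in\cE_n$ with $k\equiv r$ are determined by $U^{(r)}$, and $k-i\not\equiv r$ for $i\in\cJ$. Conditioning on one season at a time, we obtain
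\[
 \sum_{k\in\cE_n^\beta}|\rho_k|=\OP(\delta_nn^{\tau+1/2})=\oP(n^{\tau/2}),
\]
because $n\delta_n\to0$ and $\tau<1$.

\emph{Step 4: conclusion.} The martingale
\[
 \sum_{k\in\cE_n^\beta}R_k^\beta(\vare_k-\mu+B_k-\lambda_k)-\sum_{k\in\cE_n}R_k(\vare_k-\mu)
\]
has predictable variation $\oP(n^\tau)$, by \eqref{close} and Step 1. So it is $\oP(n^{\tau/2})$. By \eqref{close}, the matrices $\sum_{\cE_n^\beta}R_k^\beta(R_k^\beta)^\top$ and $\sum_{\cE_n}R_kR_k^\top$ differ by $\oP(n^\tau)$. By Lemma \ref{Lclt} and the positive definiteness of $\Gamma$, the normal equations therefore give
\[
 n^{\tau/2}\begin{bmatrix}\widehat\mu_n-\mu\\ n(\widehat b_n-b_n)\end{bmatrix}
 =\Big(n^{-\tau}\sum_{\cE_n}R_kR_k^\top\Big)^{-1}n^{-\tau/2}\sum_{\cE_n}R_k(\vare_k-\mu)+\oP(1)\distr\sigma_\vare\Gamma^{-1/2}Z .
\]
Jointly, $n^{2+\tau}S_n^{-1}$ converges to the lower right block of $\Gamma^{-1}$.

By Lenglart's inequality, $\sum_{\cE_n\setminus\cE_n^\beta}(1+\vare_k^2)$ and $\sum_{\cE_n}B_k^2$ are $\oP(n^\tau)$. With \eqref{lln} this yields $\widehat\sigma_n^2\stoch\sigma_\vare^2$, which is positive because $g_0>0$ and $\mu>0$. The $\chi^2$ limit follows by conditioning on $\Gamma$.

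Finally, let $g_j>0=g_{j+1}$. In the base model $X_k=\vare_k\ne j+1$ at empty times. In the perturbed model the conditional probability of the value $j+1$ at an empty time is at least $g_j(\lambda_k-\lambda_k^2)$. By \eqref{close} and \eqref{occ}, the sum of these probabilities tends to infinity in probability if $n^{1+\tau}\delta_n\to\infty$. The indicator that the value has not yet occurred, multiplied by the exponential of the running sum, is a supermartingale. Hence the value occurs with probability tending to $1$.\proofend

\section{Proofs for the nonprimitive unstable case (S) with $\theta\ge1$}\label{S6}

Put $\bar X_k:=\sum_{i\in\cJ}X_{k-i}$. When $\theta=1$, a first moment bound for the next sum would lose a logarithm, so we use a fractional moment.

\begin{Lem}\label{Lfrac}
For all $m\ge1$, \ $\EE\big(\sum_{k\le md}\bar X_k/(1+N_k)\big)^{1/3}\le Cm^{1/3}$.
\end{Lem}

\pf{} For $k\equiv r$, the variable $\bar X_k$ is independent of $U^{(r)}$ and has mean at most $Ck$. Split the sum into seasons and dyadic blocks, and use the subadditivity and concavity of the cube root. It then suffices to bound $\EE\Theta^{1/3}$ uniformly in large even $m$, where $\Theta:=\sum_{m<j\le2m}(1+\widetilde N_j)^{-1}$. For $\theta>1$ this follows from \eqref{harm}.

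Let $\theta=1$ and $q\le l\le m/e$. Let $A$ be the event that $|\bU_j|\le l$ for some $j\in[m/2,2m]$. By \eqref{pm}, the expected number of zeros of $\bU$ in the $m$ steps after the first such $j$ is at least $c\sum_{l\le i\le m}u_i\ge c\log(m/l)$. The expected number of zeros in $[m/2,3m]$ is bounded. Hence $\PP(A)\le C/\log(m/l)$. By \eqref{dom} and \eqref{ball},
\[
 \EE(\Theta;A^c)\le C\sum_{m<j\le2m}\EE\big(|\bU_{j-m_0}|^{-1};|\bU_{j-m_0}|>l\big)\le C\log(m/l).
\]
For $t\ge1$ choose $l=me^{-\sqrt t}$. If $l\ge q$, these two bounds give $\PP(\Theta>t)\le C/\sqrt t$. If $l<q$, the same inequality follows from $\EE\Theta\le C\log m\le C\sqrt t$. Thus $\EE\Theta^{1/3}\le C$.\proofend

\pf{ of Theorem \ref{T1} for $\theta\ge1$} Here $\Delta_n=K(n\delta_n)$. By Lemma \ref{Lone}(ii), \eqref{K} and Lemma \ref{Lfrac},
\begin{equation}\label{early}
 V(\{k\le\eta nd\})\le C\Delta_n\Big(1+\frac{X^*}n\Big)\frac1n\sum_{k\le\eta nd}\frac{\bar X_k}{1+N_k}=\OP(\eta\Delta_n),
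\end{equation}
uniformly in $n$ and $\eta\in(0,1]$. The choice $\eta=1$ gives the upper bound in \eqref{UL}.

The variance $v_k$ of $F_k$ satisfies $v_k+\lambda_k\le C(1+X^*)$. So Lemma \ref{Lone}(iii) gives
\[
 V_n\ge c\Big(1\wedge\frac{(n\delta_n)^2}{1+X^*}\Big)\min_{i\in\cJ}\sum_{k\le nd}\Big(1\wedge\frac{X_{k-i}}{pn}\Big)^2 .
\]
By \eqref{FCLT}, the minimum divided by $n$ has a positive limit in law. Thus $n\wedge(n\delta_n)^2=\OP(V_n)$. By \eqref{K}, $(n\delta_n)^2\ge(\Delta_n\wedge\Delta_n^2)/4$, and \eqref{UL} holds with $t_n=n$.\proofend

\begin{Lem}\label{Lllt}
Let $F=F^x$ have mean $m$ and variance $v$, let $G:=F*B$, and put $z:=(y-m)/\sqrt v$. As $|x|\to\infty$, uniformly for bounded $\lambda$,
\[
 \sum_y\Big(\sqrt{G(y)}-\sqrt{F(y)}-\frac{\lambda z}{2\sqrt v}\sqrt{F(y)}\Big)^2=o(1/v).
\]
\end{Lem}

\pf{} We have $v\asymp|x|$. By the central limit theorem, $z$ is asymptotically standard normal under $F$. Since it has variance $1$, $z^2$ is uniformly integrable. The characteristic function of $F$ is bounded in modulus by $e^{-c|x|s^2}$ for $|s|\le\pi$. Let $\varphi$ be the standard normal density. Fourier inversion and dominated convergence give, uniformly in $y$,
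\[
 \sqrt vF(y)=\varphi(z)+o(1),\qquad v\big(F(y-1)-F(y)\big)=z\varphi(z)+o(1).
\]
Therefore
\[
 G(y)-F(y)=\sum_{j\ge0}\PP(B>j)\big(F(y-j-1)-F(y-j)\big)=v^{-1}\big(\lambda z\varphi(z)+o(1)\big).
\]
This proves the claim for the part of the sum with $|z|\le a$, for each fixed $a$.

For the rest, use the mixture representation from the proof of Lemma \ref{Lone}(ii), together with \eqref{sub} and \eqref{bin}. Replacing $\bin_t$ by $\bin_{t+1}$ in that mixture turns $F$ into $F*\bin_1$. The Cauchy--Schwarz and Chebyshev inequalities therefore give
\[
 \sum_{|z|>a}\big(\sqrt{TF}-\sqrt F\big)^2\le C\big(\EE(1+t)^{-2}\big)^{1/2}\big((F*\bin_1)\{|z|>a\}\big)^{1/2}\le\frac C{av}.
\]
Write a shift by $B$ as $B$ unit shifts. Use this bound with $a/2$ if $B\le a\sqrt v/2$, and $D(F,TF)\le C/v$ otherwise. By \eqref{sub},
\[
 \sum_{|z|>a}\big(\sqrt G-\sqrt F\big)^2\le\frac{C\EE B^2}{av}+\frac Cv\EE\big(B^2;B>a\sqrt v/2\big)\le\frac C{av},
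\]
since $\EE B^3$ is bounded. Now let $a\to\infty$ and use the uniform integrability of $z^2$.\proofend

\pf{ of Theorem \ref{T2}(i)} Fix $\eta\in(0,1)$ and let $\cE:=\{k:\eta nd<k\le nd\}$. The $Y_r$ are positive on $[\eta,1]$. So by \eqref{FCLT}, the maxima over $\cE$ of $\lambda_k$, $v_k/n$ and $n/v_k$ are $\OP(1)$. By Lemma \ref{Lllt},
\[
 w_k=\sqrt{\ell_k}-1=\frac{\lambda_kM_k}{2v_k}+e_k,\qquad\sum_\cE\EE(e_k^2\,|\,\cF_{k-1})\stoch0,\qquad V(\cE)=\frac14\sum_\cE\frac{\lambda_k^2}{v_k}+\oP(1).
\]
The uniform integrability of $M_k^2/v_k$ gives $\max_\cE|w_k|\stoch0$ and $\sum_\cE w_k^2=V(\cE)+\oP(1)$. Since $\EE(w_k\,|\,\cF_{k-1})=-D_k/2$, we obtain
\[
 \log\Lambda(\cE)=2\sum_\cE w_k-\sum_\cE w_k^2+\oP(1)=\sum_\cE\frac{\lambda_kM_k}{v_k}-\frac12\sum_\cE\frac{\lambda_k^2}{v_k}+\oP(1).
\]
Along season $r$, the step processes formed from $\lambda_k$ and $v_k/n$ converge to $H_r$ and $\sigma^2Y_r$, jointly with \eqref{M}. By \cite[Theorem 2.2]{KP}, $\log\Lambda(\cE)$ converges to the asserted limit with the integrals taken over $[\eta,1]$.

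By \eqref{early}, the limits in law of $V(\cE)$ are tight as $\eta\downarrow0$. Hence $\int_0^1H_r^2/Y_r\,\dd t<\infty$ almost surely, and both integrals converge as $\eta\downarrow0$. Finally, \eqref{early} and Lemma \ref{Lhel}(ii) show that the contribution of the times $k\le\eta nd$ tends to $0$ in probability as $\eta\downarrow0$, uniformly in $n$.\proofend

\end{document}
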